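\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Wd}{\mathcal{W}_d}
\newcommand{\T}{\mathcal{T}_1^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{From Lyapunov Stability to Transportation Inequalities\\ in One Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Naeem and Pajic showed that an exponential Lyapunov condition on a Markov chain yields transport-entropy (T-E) inequalities for its transition kernels and its stationary distribution. Their proof rests on the weighted Pinsker inequality of Bolley and Villani, which is obtained by merging an estimate for small entropy with a second one for large entropy. We give a self-contained proof that uses the Cauchy--Schwarz inequality once and distinguishes no cases. The observation behind it is that the divergence appearing in the classical proof of Pinsker's inequality never exceeds $3/2$. The constants are explicit and slightly better, and ergodicity is not needed. We also give a direct proof of the companion deviation inequality for a single trajectory.
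\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
Evaluating a control policy by simulation means replacing a stationary expectation with a sample average, often of an unbounded reward such as $r(x)=\|x\|$. A T-E inequality gives Gaussian tails for the resulting error. The stationary law is rarely known, so one wants a criterion that involves only one step of the dynamics. The exponential Lyapunov theorem of Naeem and Pajic \cite[Section~3]{NP} is such a criterion. Our aim is to prove it from the definitions, as simply as we can.

\paragraph{Related work.}
The substance of that theorem is the passage from a square-exponential moment to a T-E inequality. To compare the available arguments, take probability measures $\mu,\nu$ and a weight $\phi\ge0$. Let $H$ be the relative entropy of $\nu$ with respect to $\mu$, and put
\[
\Delta=\int\phi\,d|\nu-\mu|,\qquad L=\log\int e^{\phi^2}d\mu .
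\]
Naeem and Pajic quote the inequality $\Delta^2\le2(1+L)H$ of Bolley and Villani \cite{BV}; see also \cite[Theorem~22.10]{V}. Its proof, which is the work closest to ours, has three stages. First, inserting $\phi$ into a Cauchy--Schwarz proof of Pinsker's inequality and applying the entropy inequality gives
\begin{equation}\label{eq:BV}
\Delta^2\le\tfrac23H^2+2LH .
\end{equation}
This is too weak when $H$ is large, so a second Cauchy--Schwarz estimate, with a different factorization, is made for that range. Finally the two bounds are combined into one that is linear in $H$. We keep the idea of the first stage and show that the other two can be dropped. The scalar bound that we borrow from the proof of Pinsker's inequality goes back to Kemperman \cite{K}; a version of that proof using Taylor's formula is in \cite[Theorem~1.4]{GL}.

Another route passes through the dual criterion of Bobkov and G\"otze \cite{BG}. Djellout, Guillin and Wu \cite[Theorem~2.3]{DGW} used it, with symmetrization and a moment expansion, to obtain the first result of this kind. Gozlan's version \cite[Proposition~2.13]{G} treats two ranges of the Laplace parameter and ends with $1+4L$ in place of $1+L$. Neither gives the constant stated in \cite{NP}. The short Hellinger argument in \cite[Lemma~G.1]{SY} gives $\Delta^2\le2H\int\phi^2d(\mu+\nu)$, from which the entropy inequality again produces a bound quadratic in $H$. Weighted inequalities for R\'enyi divergences are studied in \cite{BD}.

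\paragraph{Notation.}
The state space $\X$ carries a $\sigma$-field and a jointly measurable metric $d$, and all functions are measurable. We write $\langle g\rangle_\mu=\int g\,d\mu$ and $a\wedge b=\min(a,b)$. For a Markov kernel $P$, we set $Pg(x)=\int g(y)P(x,dy)$. The Wasserstein distance $\Wd(\mu,\nu)$ is the infimum of $\E\,d(X,Y)$ over couplings of $\mu$ and $\nu$. The relative entropy $\Ent(\nu\|\mu)$ equals $\int f\log f\,d\mu$ if $\nu=f\mu$, and $+\infty$ if $\nu$ has no density. We write $\mu\in\T(c)$ if
\[
\Wd(\mu,\nu)\le\sqrt{2c\,\Ent(\nu\|\mu)}\qquad\text{for every probability measure }\nu .
\]

\subsection{Problem Statement}

Let $P$ be the transition kernel of a closed-loop system on a Borel set $\X\subseteq\mathbb{R}^m$, with $d(x,y)=\|x-y\|$. Put $V(x)=e^{\alpha\|x\|^2}$. The \emph{exponential Lyapunov condition} asks for constants $0\le\beta<\alpha$ and $C>0$ such that
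\begin{equation}\label{eq:lyap}
PV(x)\le Ce^{\beta\|x\|^2}\qquad\text{for all }x\in\X .
\end{equation}
Under \eqref{eq:lyap}, the theorem of Naeem and Pajic makes two assertions:
\begin{itemize}
\item $P^n(x,\cdot)\in\T\big((1+\log P^nV(x))/\alpha\big)$ for all $x$ and $n$;
\item if an ergodic invariant measure $\mu_\pi$ exists, it satisfies a T-E inequality with a finite constant depending only on $\alpha$, $\beta$ and $C$.
\end{itemize}
We want to prove both, with no loss in the constants and without quoting any transportation or Pinsker-type inequality.

\subsection{Contribution and Main Results}

\begin{itemize}
\item Theorem~\ref{thm:main}, the main result, gives the first assertion with $3/4$ in place of $1$. It gives the second for every invariant probability measure, with the constant $\frac{3}{4\alpha}+\frac{\log C}{\alpha-\beta}$.

\item The simplification is to retain the quantity $D=\int\frac{(f-1)^2}{f+2}\,d\mu$, where $f=d\nu/d\mu$. Cauchy--Schwarz gives $\Delta^2\le DH+3LD$. Using the classical bound $D\le\frac23H$ in both terms yields \eqref{eq:BV}. Using the trivial bound $D\le\frac32$ in the first term instead finishes the proof for all $H$ at once.

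\item Theorem~\ref{thm:traj} is the other general theorem of \cite{NP}, on a single trajectory of a contractive chain. Its proof combines known ingredients so that neither a coupling of paths nor the Bobkov--G\"otze theorem is needed.
\end{itemize}

\paragraph{Outline of paper.}
Section~\ref{sec:traj} treats contractive chains, which include independent samples. Section~\ref{sec:lyap} proves the main theorem and applies it to sampling and to switched linear systems. The proof of the main theorem does not use Section~\ref{sec:traj}.

\section{Concentration for Dependent Random Variables via Conditioning}\label{sec:traj}

\subsection{Preliminaries}

In this section $d$ is arbitrary. We assume that for some $c>0$ and $\gamma\in[0,1)$,
\begin{equation}\label{eq:contr}
P(x,\cdot)\in\T(c),\qquad \Wd\big(P(x,\cdot),P(y,\cdot)\big)\le\gamma\,d(x,y)\qquad\text{for all }x,y\in\X .
\end{equation}
A measure in $\T(c)$ has a finite first moment, since it lies at finite Wasserstein distance from its conditioning on any ball of positive mass. If $\mu$ and $\nu$ have finite first moments and $g$ is $\ell$-Lipschitz, integrating $g(x)-g(y)$ against a coupling gives
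\begin{equation}\label{eq:lip}
|\langle g\rangle_\nu-\langle g\rangle_\mu|\le\ell\,\Wd(\mu,\nu).
\end{equation}
Hence $P$ maps $\ell$-Lipschitz functions to finite $\gamma\ell$-Lipschitz functions. In particular, Lipschitz functions are integrable under every $P^n(x,\cdot)$.

\subsection{Deviation Inequality for a Single Trajectory}

The following is the theorem of \cite[Section~2]{NP}. We apply Marton's device of conditioning on the deviation event \cite{M} to the martingale decomposition used in \cite[Theorem~2.11]{DGW}.

\begin{theorem}\label{thm:traj}
Assume \eqref{eq:contr}, and let $\mu_\pi$ be an invariant probability measure. Start the chain at $x_0=x$.\footnote{The proof in \cite{NP} writes $x_1=x$. The bias term stated there corresponds to $x_1\sim P(x,\cdot)$, which is our convention.} For every $1$-Lipschitz, $\mu_\pi$-integrable $r$, every $N\ge1$ and every $\epsilon>0$,
\[
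\Prob\Bigg[\bigg|\frac1N\sum_{i=1}^Nr(x_i)-\langle r\rangle_{\mu_\pi}\bigg|>\frac{\Wd(P(x,\cdot),\mu_\pi)}{N(1-\gamma)}+\epsilon\Bigg]\le2\exp\bigg(-\frac{N\epsilon^2(1-\gamma)^2}{2c}\bigg).
\]
\end{theorem}

\begin{proof}
We may assume that $\Wd(P(x,\cdot),\mu_\pi)<\infty$, so $\mu_\pi$ has a finite first moment. Let $S=\sum_{i=1}^Nr(x_i)$ and $g_i=\sum_{k=0}^{N-i}P^kr$. Each $g_i$ is $(1-\gamma)^{-1}$-Lipschitz. Since $\E S=Pg_1(x)$ and $N\langle r\rangle_{\mu_\pi}=\langle g_1\rangle_{\mu_\pi}$, inequality \eqref{eq:lip} gives
\begin{equation}\label{eq:bias}
|\E S-N\langle r\rangle_{\mu_\pi}|\le\frac{\Wd(P(x,\cdot),\mu_\pi)}{1-\gamma}.
\end{equation}
Since $g_i=r+Pg_{i+1}$, with $g_{N+1}=0$, we also have
\begin{equation}\label{eq:tele}
S-\E S=\sum_{i=1}^N\big(g_i(x_i)-Pg_i(x_{i-1})\big).
\end{equation}

Suppose that $A=\{S-\E S>N\epsilon\}$ has probability $p>0$. Put $\Q=\Prob[\,\cdot\mid A]$ and $M_i=\Prob[A\mid x_0,\dots,x_i]$. Under $\Q$, the law of $x_i$ given the past has density $M_i/M_{i-1}$ with respect to $P(x_{i-1},\cdot)$. Let $H_i$ be the corresponding relative entropy. Each $\log M_i$ is $\Q$-integrable, because $t\log t$ is bounded on $[0,1]$. As $M_0=p$, and $M_N=1$ on $A$,
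\[
\sum_{i=1}^N\E_\Q H_i=\sum_{i=1}^N\E_\Q\log\frac{M_i}{M_{i-1}}=\log\frac1p .
\]
Take $\Q$-expectations in \eqref{eq:tele}, conditioning each term on its past. By \eqref{eq:lip}, \eqref{eq:contr} and Cauchy--Schwarz,
\[
N\epsilon\le\frac1{1-\gamma}\sum_{i=1}^N\E_\Q\sqrt{2cH_i}\le\frac{\sqrt{2cN\log(1/p)}}{1-\gamma}.
\]
Thus $p\le\exp\big(-N\epsilon^2(1-\gamma)^2/(2c)\big)$. Apply the same bound to $-r$ and use \eqref{eq:bias}.
\end{proof}

\section{Concentration for Nonlinear Systems: The Exponential Lyapunov Condition}\label{sec:lyap}

We return to $\X\subseteq\mathbb{R}^m$ with the Euclidean metric and $V(x)=e^{\alpha\|x\|^2}$. No contraction is assumed. The first statement concerns a single measure.

\begin{lemma}\label{lem:static}
If $\mu$ is a probability measure with $L=\log\langle V\rangle_\mu<\infty$, then $\mu\in\T\big((\tfrac34+L)/\alpha\big)$.
\end{lemma}

\begin{proof}
Let $\nu=f\mu$ be a probability measure with $H=\Ent(\nu\|\mu)<\infty$, and put $\phi(x)=\sqrt\alpha\,\|x\|$. For $t\ge0$,
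\begin{equation}\label{eq:scalar}
q(t):=\frac{(t-1)^2}{t+2}=t-4+\frac9{t+2}\le\min\Big\{t+\tfrac12,\ \tfrac23(t\log t-t+1)\Big\}.
\end{equation}
The first bound is $\frac9{t+2}\le\frac92$. In the second, both sides vanish at $t=1$ together with their first derivatives, and $q''(t)=\frac{18}{(t+2)^3}\le\frac2{3t}$ because $(t+1+1)^3\ge27t$. Integrating \eqref{eq:scalar}, we see that $D=\langle q(f)\rangle_\mu$ satisfies
\begin{equation}\label{eq:D}
D\le\tfrac32\qquad\text{and}\qquad D\le\tfrac23H .
\end{equation}
Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\langle\phi^2\rangle_\mu=\langle\log V\rangle_\mu\le L,\qquad
\langle\phi^2\rangle_\nu=H+\Big\langle\log\frac Vf\Big\rangle_\nu\le H+L .
\end{equation}
Couple $\mu$ and $\nu$ by leaving their common part $(f\wedge1)\mu$ in place and pairing the remainders $(1-f)_+\mu$ and $(f-1)_+\mu$ independently. Since $\|x-y\|\le\|x\|+\|y\|$, this standard coupling costs at most $\int\|x\|\,|f-1|\,d\mu$. By Cauchy--Schwarz, \eqref{eq:jensen} and \eqref{eq:D},
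\[
\alpha\,\Wd(\mu,\nu)^2\le\big\langle\phi\,|f-1|\big\rangle_\mu^2
\le D\,\big\langle\phi^2(f+2)\big\rangle_\mu
\le DH+3LD\le\tfrac32H+2LH .\qedhere
\]
\end{proof}

\paragraph{Exponential Lyapunov function.}
It remains to bound the mean of $V$, which we do by iterating \eqref{eq:lyap} as it stands.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:lyap}. For all $x\in\X$ and $n\ge0$, the quantity $P^nV(x)$ is finite and
\begin{equation}\label{eq:nstep}
P^n(x,\cdot)\in\T\bigg(\frac{\frac34+\log P^nV(x)}{\alpha}\bigg).
\end{equation}
Every invariant probability measure $\mu_\pi$ satisfies
\begin{equation}\label{eq:inv}
\mu_\pi\in\T(L_{\alpha,\beta,C}),\qquad L_{\alpha,\beta,C}=\frac3{4\alpha}+\frac{\log C}{\alpha-\beta}.
\end{equation}
\end{theorem}

\begin{proof}
With $\theta=\beta/\alpha<1$, condition \eqref{eq:lyap} reads $PV\le CV^\theta$. By Jensen's inequality, $P^{n+1}V\le C(P^nV)^\theta$. Therefore, for $n\ge1$,
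\[
P^nV\le U_n:=C^{1+\theta+\dots+\theta^{n-1}}\,V^{\theta^n}<\infty ,
\]
and Lemma~\ref{lem:static} gives \eqref{eq:nstep}. The functions $U_n$ converge pointwise to the constant $K=C^{\alpha/(\alpha-\beta)}$. For each $k>0$, invariance and bounded convergence give
\[
\langle V\wedge k\rangle_{\mu_\pi}=\langle P^n(V\wedge k)\rangle_{\mu_\pi}\le\langle U_n\wedge k\rangle_{\mu_\pi}\xrightarrow[n\to\infty]{}K\wedge k .
\]
Letting $k\to\infty$ yields $\langle V\rangle_{\mu_\pi}\le K$, and Lemma~\ref{lem:static} gives \eqref{eq:inv}.
\end{proof}

\begin{remark}
The proof in \cite{NP} first replaces $Cv^\theta$ by an affine majorant $\eta v+\hat C$ on $v\ge1$, with $\eta<1$. It arrives at the constant $\big(1+\log\frac{\hat C}{1-\eta}\big)/\alpha$. Evaluating the majorant at $v=K\ge\langle V\rangle_{\mu_\pi}\ge1$ gives $K=CK^\theta\le\eta K+\hat C$, that is, $K\le\hat C/(1-\eta)$. So the constant in \eqref{eq:inv} is smaller for every choice of majorant.
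\end{remark}

\begin{remark}\label{rem:pinsker}
Any proof of the first assertion of \cite{NP} also proves Pinsker's inequality with its optimal constant. Take $\X=\{-1,1\}$ and $P(x,\cdot)=\mu$ for both $x$, so that $\log PV=\alpha$. Letting $\alpha\to\infty$ gives $2(\nu\{1\}-\mu\{1\})^2\le\Ent(\nu\|\mu)$, the two-point case to which Pinsker's inequality reduces. The only differentiation in our proof, in \eqref{eq:scalar}, is the one made in Kemperman's proof of that inequality.
\end{remark}

\subsection{Consequences for Sampling}

\begin{corollary}\label{cor:iid}
Assume \eqref{eq:lyap}, and let $y_1,\dots,y_N$ be independent samples from an invariant probability measure $\mu_\pi$. For every $1$-Lipschitz $r$ and every $\epsilon>0$,
\[
\Prob\Bigg[\bigg|\frac1N\sum_{i=1}^Nr(y_i)-\langle r\rangle_{\mu_\pi}\bigg|>\epsilon\Bigg]\le2\exp\bigg(-\frac{N\epsilon^2}{2L_{\alpha,\beta,C}}\bigg).
\]
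\end{corollary}

\begin{proof}
By \eqref{eq:inv}, the constant kernel $x\mapsto\mu_\pi$ satisfies \eqref{eq:contr} with $c=L_{\alpha,\beta,C}$ and $\gamma=0$. Apply Theorem~\ref{thm:traj} to it.
\end{proof}

\subsection{Application to Switched Linear Systems}

\paragraph{Model specifications.}
As in \cite{NP}, partition $\mathbb{R}^m$ into finitely many Borel regions $\mathcal M_j$. Let $x_{t+1}=A_jx_t+w_t$ when $x_t\in\mathcal M_j$, where the $w_t$ are independent standard Gaussian vectors. Suppose that $\|A_j\|_2\le B$ for the regions contained in the ball $\{\|x\|\le\varrho\}$, and that $\|A_j\|_2\le\gamma<1$ for the others.

\begin{corollary}
Every invariant probability measure of this system satisfies
\[
\mu_\pi\in\T\bigg(\frac{3+2(m+B^2\varrho^2)}{1-\gamma^2}\bigg).
\]
\end{corollary}

\begin{proof}
Let $0<\alpha<(1-\gamma^2)/2$ and $x\in\mathcal M_j$. We have $\|A_jx\|^2\le B^2\varrho^2+\gamma^2\|x\|^2$. A Gaussian integral and the bound $-\log(1-u)\le u/(1-u)$ give
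\[
\log PV(x)=-\frac m2\log(1-2\alpha)+\frac{\alpha\|A_jx\|^2}{1-2\alpha}
\le\frac{\alpha(m+B^2\varrho^2)}{1-2\alpha}+\frac{\alpha\gamma^2}{1-2\alpha}\|x\|^2 .
\]
This is \eqref{eq:lyap} with $\beta=\alpha\gamma^2/(1-2\alpha)<\alpha$, and
\[
L_{\alpha,\beta,C}=\frac3{4\alpha}+\frac{m+B^2\varrho^2}{1-\gamma^2-2\alpha}.
\]
Choose $\alpha=(1-\gamma^2)/4$.
\end{proof}

\section{Conclusion and discussion}

The exponential Lyapunov theorem follows from the scalar bounds \eqref{eq:scalar}, Jensen's inequality and one use of Cauchy--Schwarz. \emph{Large entropy needs no separate treatment:} the quadratic term in \eqref{eq:BV} arises only from replacing the bounded quantity $D$ by the unbounded quantity $\frac23H$. \emph{The weight is arbitrary:} apart from the coupling, the proof of Lemma~\ref{lem:static} uses only the relation $V=e^{\phi^2}$. It therefore proves the Bolley--Villani inequality itself, in the form $\Delta^2\le2(\frac34+L)H$, on any measurable space. We have not tried to optimize the constant $\frac34$. The question raised in \cite{NP}, of single-trajectory concentration without a uniform one-step T-E constant, is not addressed here.

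\end{document}
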